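# Non-Nested Reorder Intervals on Arbitrarily Directed Trees in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jackson and Roundy compute optimal reorder intervals for an $N$-stage production–distribution system in $O(N\log N)$ time when the network is an arbitrarily directed tree and the policy must be nested. Nesting can raise the cost by an unbounded factor. Without it, the holding cost has one term for each directed path, and a tree can have order $N^2$ such paths. We show that the paths need not be listed.

Assume constant demands, a positive setup cost at each stage, non-negative echelon holding costs, and that every stage lies on a path that incurs holding cost. Then an optimal power-of-two policy for a given base period, and a policy that is 98%-effective among all policies, can be found in $O(N\log N\log\log\rho)$ time, where $\rho$ measures the spread of the data. For integer data bounded by $M$, the continuous relaxation can be solved exactly in $O(N\log N\log(NM))$ time. Both results rest on an $O(N\log N)$ algorithm for a supermodular selection problem on the tree. In the algebraic computation tree model, the selection problem, the relaxation and the optimal power-of-two problem each require $\Omega(N\log N)$ operations.

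Keywords: production planning, non-nested policies, power-of-two policies, supermodular functions, tree algorithms.

## 1. INTRODUCTION

Let $G$ be an *arbitrarily directed tree*, that is, a tree in which each edge has been given a direction. Its node set is $N(G)$, its arc set is $A(G)$, and it has $N$ nodes. A *route* is a directed path in $G$, possibly a single node. The route from $i$ to $\ell$, if there is one, is written $[i,\ell]$ and has *weight* $h_id_\ell$, where $h$ and $d$ are given non-negative vectors. We study problems of the form

$$(R_G)\qquad \text{minimize}\quad Z(T)=\sum_{n\in N(G)}f_n(T_n)+\sum_{\text{routes }[i,\ell]}h_id_\ell\max_{n\in[i,\ell]}T_n, \tag{1.1}$$

where the functions $f_n$ are convex.

The production planning version, $RP_G$, has $f_n(T)=K_n/T$ and $T>0$. An arc $(m,n)$ means that product $m$ is consumed in making product $n$. Product $n$ has setup cost $K_n$, external demand rate $d_n$, echelon holding cost rate $2h_n$, and reorder interval $T_n$. Because $G$ is a tree, units can be chosen so that one unit of $m$ goes into each unit of $n$. All data are stated in these units. Roundy (1986) showed that the optimal value of $RP_G$ is a lower bound on the average cost of every policy, and that some power-of-two policy comes within about 2% of it.

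The intervals are *nested* if

$$T_m\ge T_n\qquad\text{for all }(m,n)\in A(G). \tag{1.2}$$

Under (1.2), each maximum in (1.1) is attained at the first node of its route, so the objective is separable. Jackson and Roundy (1989) solve the resulting production planning problem in $O(N\log N)$ time with their Tree Algorithm.

The restriction can be expensive, as Roundy (1985) observed. Let node 0 supply nodes 1 and 2, with $K=(1,1,\alpha)$, $h=(1,0,0)$ and $d=(0,1,1/\alpha)$. The intervals $(1,1,\alpha)$ cost 5. Nested intervals cost at least $\alpha/T_0+T_0\ge2\sqrt\alpha$. We therefore ask whether nearly linear running time on arbitrarily directed trees survives the removal of (1.2).

For one-warehouse multi-retailer systems it does (Roundy, 1985). For general networks, Roundy (1986) writes $RP_G$ as a problem with constraints of the type (1.2) on a larger graph that has a node for each route. That graph is usually not a tree, even when $G$ is. Federgruen and Zheng (1993, 1995) give further algorithms for general networks. A tree, however, can have order $N^2$ routes of positive weight. Examples are a serial system with demand at every stage, and a plant with $N/2$ suppliers and $N/2$ customers. Any method that lists the routes therefore takes at least quadratic time, even with the almost linear maximum flow algorithm of Chen et al. (2022). We know of no earlier subquadratic algorithm, even for pure distribution trees of arbitrary depth.

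We answer the question affirmatively. Under the assumptions of Section 2 we prove the following.

1. If the $T_n$ must be chosen from a common ordered list of $L$ values, $R_G$ is solvable in $O(N\log N\log L)$ time (Theorem 6.3).
2. For $RP_G$, an optimal power-of-two policy with a given base period, and a 98%-effective policy, can be found in $O(N\log N\log\log\rho)$ time (Theorem 6.4). The spread $\rho$ is defined in (2.1). It is at most $N^3M^3$ for integer data bounded by $M$.
3. For such integer data, $RP_G$ is solvable exactly in $O(N\log N\log(NM))$ time (Theorem 6.5). This bound is not strongly polynomial.
4. An algebraic computation tree needs $\Omega(N\log N)$ operations to solve $RP_G$ or to find an optimal power-of-two policy, even on a star (Theorem 6.6).

The main step is an $O(N\log N)$ algorithm that finds one level set of the solution (Theorem 6.2). At any node, including more suppliers makes the customers more attractive, and the reverse is also true. We show that one side of this interaction can be absorbed into the other exactly, and that each piece is absorbed only once.

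Several ingredients are borrowed. The reduction to level sets and the bisection over levels are standard (Topkis, 1978; Hochbaum, 2001). Upper and lower nodes, and the plan of growing a lead cluster from a list of candidates, come from Jackson and Roundy. Compact representations of piecewise linear value functions on trees appear in Shah and Farach-Colton (2002) and Kolmogorov, Pock and Rolínek (2016). We also use the pooling step of Ayer et al. (1955) and the merging bound of Brown and Tarjan (1979).

Section 2 states the assumptions. Section 3 characterizes solutions and introduces an example. The algorithm is given in Section 4, proved correct in Section 5 and analyzed in Section 6. Section 7 contains concluding remarks.

## 2. ASSUMPTIONS

ASSUMPTION 2.0: $h_n\ge0$ and $d_n\ge0$ for all $n$. Each $f_n$ is finite and convex on an interval containing the admissible values of $T_n$.

ASSUMPTION 2.1: Arithmetic operations, comparisons, evaluating an $f_n$, and looking up the $j$-th admissible value each take constant time. For power-of-two policies, so do forming $2^k$ and finding the binary exponent of a number.

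ASSUMPTION 2.2 (for $RP_G$ only): $K_n>0$ for all $n$, and every node lies on a route of positive weight.

For a vector $c$ and a node set $X$, write $c(X)=\sum_{n\in X}c_n$. In running times, $\log x$ means $\max\{1,\log_2x\}$. Let

$$\Phi(X)=\sum_{[i,\ell]\subseteq X}h_id_\ell$$

be the total weight of the routes that lie wholly in $X$. The *spread* of the data of $RP_G$ is

$$\rho=\frac{K(N(G))\,\Phi(N(G))}{K_{\min}h_{\min}d_{\min}}, \tag{2.1}$$

where each minimum is taken over the positive entries.

Under Assumption 2.2, $Z$ is strictly convex and tends to infinity as any $T_n$ tends to $0$ or $\infty$. Hence $RP_G$ has a unique solution $T^*$.

A *power-of-two policy* with base period $B$ has $T_n=B2^{k_n}$ for integers $k_n$. It orders product $n$ every $T_n$ time units, and only when the inventory of $n$ is zero. A policy is *98%-effective* if no feasible policy costs less than 0.98 times as much. The following published result is used only to interpret $Z$.

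PROPOSITION 2.3 (Roundy, 1986; Federgruen, Queyranne and Zheng, 1992): Suppose that production is instantaneous and that the constant demands must be met without backlogging. Then a power-of-two policy with intervals $T$ is feasible and has average cost $Z(T)$, and every feasible policy has long-run average cost at least $Z(T^*)$.

The function $\Phi$ is non-decreasing and supermodular:

$$\Phi(X\cap X')+\Phi(X\cup X')\ge\Phi(X)+\Phi(X').$$

Both properties can be checked one route at a time. The next lemma is a case of the results of Topkis (1978).

LEMMA 2.4: Let $c\ge c'$. If $X$ maximizes $\Phi-c$ and $X'$ maximizes $\Phi-c'$, then $X\cap X'$ maximizes $\Phi-c$ and $X\cup X'$ maximizes $\Phi-c'$.

PROOF: By supermodularity,

$$(\Phi-c)(X\cap X')+(\Phi-c')(X\cup X')\ge(\Phi-c)(X)+(\Phi-c')(X')+(c-c')(X\setminus X').$$

The last term is non-negative, so both terms on the left are maximal. □

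## 3. OPTIMAL LEVEL SETS OF ARBITRARILY DIRECTED TREES

Given real node costs $c_n$, the *selection problem* is

$$(S_G)\qquad\text{maximize}\quad\Psi(X)=\Phi(X)-c(X)\quad\text{over }X\subseteq N(G).$$

We first relate $R_G$ to selection problems. We then describe the information about a subtree that is needed to solve one.

Suppose the admissible values are $t_1<\dots<t_L$. For $1\le j<L$ let

$$c^j_n=\frac{f_n(t_j)-f_n(t_{j+1})}{t_{j+1}-t_j}. \tag{3.1}$$

Convexity gives $c^1\ge\dots\ge c^{L-1}$. For $RP_G$ we have $c^j_n=K_n/(t_jt_{j+1})$.

THEOREM 3.1: A vector $T$ with entries in $\{t_1,\dots,t_L\}$ minimizes $Z$ among such vectors if and only if $\{n:T_n\le t_j\}$ maximizes $\Phi-c^j$ for every $j<L$.

PROOF: Appendix A.

For $RP_G$, let $X(t)=\{n:T^*_n\le t\}$. If $t$ is an entry of $T^*$, we call $C=\{n:T_n^*=t\}$ an *optimal cluster* with value $t$, and we set $g(C)=\Phi(X(t))-\Phi(X(t)\setminus C)$.

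PROPOSITION 3.2: For every $t>0$, $X(t)$ maximizes $\Phi-K/t^2$. It is the only maximizer if $t$ is not an entry of $T^*$. An optimal cluster $C$ with value $t$ satisfies $t^2=K(C)/g(C)$.

PROOF: Appendix A.

We adopt the tree terminology of Jackson and Roundy. Choose any node as the root. Let $p(n)$ be the parent of $n$, $s(n)$ the set of its sons, and $S(n)$ the node set of the subtree rooted at $n$. Node $n$ is *upper* if $(n,p(n))\in A(G)$, and *lower* otherwise. In particular the root is lower. This classification is the *sign* of the node. We call a son of $n$ *like* if it has the same sign as $n$, and *unlike* otherwise.

For $X\subseteq S(n)$, the *load* of $X$ at $n$ is

$$w_n(X)=\begin{cases}\sum_{[i,n]\subseteq X}h_i&\text{if $n$ is upper,}\\[2pt] \sum_{[n,\ell]\subseteq X}d_\ell&\text{if $n$ is lower.}\end{cases}$$

Let $(a_n,b_n)=(h_n,d_n)$ if $n$ is upper, and $(a_n,b_n)=(d_n,h_n)$ if $n$ is lower.

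LEMMA 3.3: Let $X\subseteq S(n)$, and let $X_j=X\cap S(j)$ for $j\in s(n)$. Let $y$ and $y'$ be the sums of $w_j(X_j)$ over the like and the unlike sons, respectively. If $n\notin X$, then $w_n(X)=0$ and $\Psi(X)=\sum_j\Psi(X_j)$. If $n\in X$, then $w_n(X)=a_n+y$ and

$$\Psi(X)=\sum_{j\in s(n)}\Psi(X_j)-c_n+(a_n+y)(b_n+y'). \tag{3.2}$$

PROOF: A route in $X$ that avoids $n$ lies in a single $X_j$. A route through $n$ is, in exactly one way, a route ending at $n$ followed by a route starting at $n$. Every such pair forms a route, since $G$ has no circuits. Within $S(n)$, routes enter $n$ from upper sons and leave it through lower sons. Summing $h_i$ over the routes in $X$ that end at $n$, and $d_\ell$ over those that start there, gives the two factors in (3.2). □

A *candidate* is a triple $(C,\mu,\kappa)$. It consists of a possibly empty node set $C$ called its cluster, a load $\mu>0$, and a cost $\kappa$. Its *price* is $\kappa/\mu$. The *sum* of two triples is formed by uniting their clusters and adding their loads and their costs.

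A *summary* of $S(n)$ consists of a number $\psi$, a *final set* $F$, and a list $Q$ of candidates $(C_k,\mu_k,\kappa_k)$, $k=1,\dots,q$. The sets $F,C_1,\dots,C_q$ must be disjoint subsets of $S(n)$, and the following must hold.

(a) The prices are non-negative and non-decreasing along the list.

(b) For all $X\subseteq S(n)$ and $z\ge0$,
$$\Psi(X)+z\,w_n(X)\le\psi+\sum_{k=1}^q(\mu_kz-\kappa_k)^+.$$

(c) For $k=0,\dots,q$, the set $X=F\cup C_1\cup\dots\cup C_k$ satisfies
$$w_n(X)\ge\mu_1+\dots+\mu_k\qquad\text{and}\qquad\Psi(X)\ge\psi-(\kappa_1+\dots+\kappa_k).$$

Thus, if the rest of the tree pays $z$ per unit of load, it is optimal to take $F$ together with the clusters priced below $z$. Taking $z=0$ in (b) and $k=0$ in (c) shows that *the final set in a summary of the whole tree solves $S_G$.*

Table 1 gives an example with arcs $(1,5)$, $(2,5)$, $(3,5)$, $(5,4)$ and $(5,6)$, rooted at node 6. The solution is $\{1,5,6\}$, with value $12-9=3$.

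| $n$ | Sign | $h_n$ | $d_n$ | $c_n$ | $\psi$ | $F$ | $Q$ |
|---|---|---|---|---|---|---|---|
| 1 | upper | 1 | 0 | 1 | 0 | ∅ | ({1},1,1) |
| 2 | upper | 1 | 0 | 8 | 0 | ∅ | ({2},1,8) |
| 3 | upper | 1 | 0 | 9 | 0 | ∅ | ({3},1,9) |
| 4 | lower | 0 | 4 | 10 | 0 | ∅ | ({4},4,10) |
| 5 | upper | 1 | 0 | 5 | 0 | ∅ | ({1,5},2,6), ({2,3,4},2,11) |
| 6 | lower | 1 | 4 | 3 | 3 | {1,5,6} | (∅,4,0) |

Table 1. Data and Summaries for the Example.

## 4. THE ROUTE ALGORITHM

We begin with the step performed at a single node.

ALGORITHM 4.1: Summarize $S(n)$.

*Input:* A summary $(\psi_j,F_j,Q_j)$ of $S(j)$ for each $j\in s(n)$.

*Output:* A summary $(\psi,F,Q)$ of $S(n)$.

*Method:*

1. MERGE.
   - Set $\psi\leftarrow\sum_j\psi_j$ and $F\leftarrow\bigcup_jF_j$.
   - Merge the lists of the like sons by price into a list $Q$, keeping the order within each list. Call its entries $(C_k,\mu_k,\kappa_k)$, $k=1,\dots,q$.
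   - Let $Q'$ contain all candidates of the unlike sons, and also $(\emptyset,b_n,0)$ if $b_n>0$.
   - Create the *lead triple* $(C_0,\mu_0,\kappa_0)=(\{n\},a_n,c_n)$, which is kept outside $Q$. Write $u_k=\mu_0+\dots+\mu_k$.

2. FOLD. For each $(C',\mu',\kappa')$ in $Q'$, find the least $k\in\{0,\dots,q\}$ with $u_k>\kappa'/\mu'$. If there is none, discard the candidate. Otherwise call entry $k$ its *target* and set
$$C_k\leftarrow C_k\cup C',\qquad\kappa_k\leftarrow\kappa_k-(\mu'u_k-\kappa'),\qquad\kappa_i\leftarrow\kappa_i-\mu'\mu_i\ \text{ for all }i>k.$$

3. POOL. While some candidate in $Q$ has a higher price than the next one, replace the two by their sum.

4. GRAFT. While $Q$ is non-empty and its first candidate $(C,\mu,\kappa)$ has $\kappa\le0$ or $\kappa\mu_0\le\kappa_0\mu$, remove that candidate and add it to the lead triple.

5. CLOSE. If $\kappa_0\le0$, set $\psi\leftarrow\psi-\kappa_0$ and $F\leftarrow F\cup C_0$, and then set $C_0\leftarrow\emptyset$ and $\kappa_0\leftarrow0$. In either case, if $\mu_0>0$, put the lead triple at the front of $Q$.

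Consider node 5 of the example. Here $(u_0,u_1,u_2,u_3)=(1,2,3,4)$. The only member of $Q'$ has price $2.5$, so its target is entry 2. Folding changes the costs in $Q$ from $(1,8,9)$ to $(1,6,5)$. The last two candidates are then pooled, and the first is grafted onto the lead triple $(\{5\},1,5)$.

ALGORITHM 4.2: Solve $S_G$.

*Method:* Apply Algorithm 4.1 to every node, treating sons before their parents. Return the final set of the root.

We shall also need selection problems in which some nodes have already been decided. Let $Y\subseteq Y'\subseteq N(G)$. A *model* of $(Y,Y')$ is an arbitrarily directed forest $H$ with its own non-negative data $h$ and $d$, and hence its own function $\Phi_H$. Its nodes are the *free* nodes $Y'\setminus Y$ and a set $V$ of *fixed* nodes. We require that

$$\Phi_H(V\cup W)-\Phi(Y\cup W)\quad\text{is the same for all }W\subseteq Y'\setminus Y. \tag{4.1}$$

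To *shrink* a model, repeat the following while some fixed node $v$ has at most two neighbors:

- Add $h_v$ to $h_n$ for each arc $(v,n)$, and add $d_v$ to $d_m$ for each arc $(m,v)$.
- If $v$ has both an entering arc $(m,v)$ and a leaving arc $(v,n)$, create the arc $(m,n)$.
- Delete $v$.

ALGORITHM 4.3: Solve a monotone sequence of selection problems (the Route Algorithm).

*Input:* $G$, and constant-time access to the entries of vectors $c^1\ge\dots\ge c^{L-1}$.

*Output:* Sets $\emptyset=X^0\subseteq X^1\subseteq\dots\subseteq X^L=N(G)$ such that $X^j$ maximizes $\Phi-c^j$ for $0<j<L$. They are reported through the non-empty differences $X^j\setminus X^{j-1}$, each with its index $j$ and the number $\Phi(X^j)-\Phi(X^{j-1})$.

*Method:* A *task* $(i,k,H)$ consists of indices $i<k$ and a model $H$ of $(X^i,X^k)$. Start with $(0,L,G)$, and process tasks as follows until none remains.

1. If $H$ has no free nodes, then $X^j=X^i$ for $i\le j\le k$. End the task.
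2. If $k=i+1$, report the free nodes, the index $k$, and $\Phi_H(N(H))-\Phi_H(V)$. End the task.
3. Let $j=\lfloor(i+k)/2\rfloor$. Give each free node $n$ the cost $c_n^j$ and each fixed node the cost $-1$. Run Algorithm 4.2 on each component of $H$. Let $W$ be the set of free nodes selected. This defines $X^j=X^i\cup W$.
4. Form $H'$ from $H$ by deleting the free nodes outside $W$. Form $H''$ from $H$ by declaring the nodes of $W$ fixed. Shrink both, and create the tasks $(i,j,H')$ and $(j,k,H'')$.

## 5. VALIDITY OF THE ROUTE ALGORITHM

### 5.1 Characterization of Optimal Selections at a Node

Fix $n$, and suppose that the sons of $n$ have valid summaries. In this subsection all quantities have the values they hold at the end of Step 1 of Algorithm 4.1. Write $\psi^\circ$ and $F^\circ$ for the values of $\psi$ and $F$ at that time. For $u\ge0$ and $k=0,\dots,q$ define

$$\beta(u)=\sum_{Q'}(\mu'u-\kappa')^+,\qquad\gamma_k=\kappa_0+\dots+\kappa_k-\beta(u_k).$$

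Let $Y_k$ be the union of $F^\circ$, the clusters $C_0,\dots,C_k$, and the clusters of those candidates in $Q'$ whose price is less than $u_k$.

The next proposition shows that only the sets $F^\circ,Y_0,\dots,Y_q$ need be considered. Their number does not depend on the length of $Q'$.

PROPOSITION 5.1:

(i) For all $X\subseteq S(n)$ and $z\ge0$,
$$\Psi(X)+z\,w_n(X)\le\psi^\circ+E(z),\qquad\text{where }E(z)=\max\Big\{0,\ \max_{0\le k\le q}(zu_k-\gamma_k)\Big\}.$$

(ii) $\Psi(F^\circ)\ge\psi^\circ$. For each $k$, $w_n(Y_k)\ge u_k$ and $\Psi(Y_k)\ge\psi^\circ-\gamma_k$.

PROOF: For $u\ge0$, let $\sigma(u)$ and $\nu(u)$ be the total load and total cost of the candidates in $Q'$ with price less than $u$. Then

$$\beta(v)\ge\sigma(u)v-\nu(u)\quad\text{for all }v\ge0,\quad\text{with equality at }v=u. \tag{5.1}$$

(i) If $n\notin X$, Lemma 3.3 and property (b) with $z=0$ give $\Psi(X)\le\psi^\circ$ and $w_n(X)=0$.

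Suppose $n\in X$. Use the notation of Lemma 3.3, and put $u=a_n+y=w_n(X)$, $\sigma=\sigma(u)$ and $\nu=\nu(u)$. Apply (b) to each unlike son, with $u$ in place of $z$. The candidate $(\emptyset,b_n,0)$ accounts for the term $ub_n$, so

$$\sum_{j\text{ unlike}}\Psi(X_j)+u(b_n+y')\le\sum_{j\text{ unlike}}\psi_j+\sigma u-\nu.$$

Put $z'=z+\sigma\ge0$. Substitute the last inequality into (3.2), and then apply (b) to each like son with $z'$ in place of $z$:

$$\begin{aligned}\Psi(X)+zu&\le\sum_{j\text{ unlike}}\psi_j-c_n-\nu+z'a_n+\sum_{j\text{ like}}\big[\Psi(X_j)+z'w_j(X_j)\big]\\&\le\psi^\circ-c_n-\nu+z'a_n+\sum_{i=1}^q(\mu_iz'-\kappa_i)^+.\end{aligned}$$

Since $Q$ is sorted by price, the positive terms of the last sum are those with $i\le k$, for some $k\ge0$. The right-hand side therefore equals

$$\psi^\circ+zu_k-(\kappa_0+\dots+\kappa_k)+(\sigma u_k-\nu).$$

By (5.1), this is at most $\psi^\circ+zu_k-\gamma_k$.

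(ii) The claim about $F^\circ$ follows from Lemma 3.3 and property (c).

For each son $j$, the set $Y_k\cap S(j)$ consists of $F_j$ and the clusters of an initial segment of $Q_j$. For a like son this holds because merging preserves the order of $Q_j$. For an unlike son it holds because $Q_j$ is sorted by price. Take $X=Y_k$ in Lemma 3.3. Property (c) gives

$$a_n+y\ge u_k,\qquad b_n+y'\ge\sigma(u_k),\qquad\sum_j\Psi(X_j)\ge\psi^\circ-\sum_{i=1}^k\kappa_i-\nu(u_k).$$

Both $u_k$ and $\sigma(u_k)$ are non-negative, so the product in (3.2) is at least $u_k\sigma(u_k)$. The equality in (5.1) now gives $\Psi(Y_k)\ge\psi^\circ-\gamma_k$. □

### 5.2 Validity of Algorithms 4.1 and 4.2

THEOREM 5.2: Algorithm 4.1 returns a summary of $S(n)$. Consequently Algorithm 4.2 solves $S_G$, and the list it builds at node $n$ has at most $|S(n)|$ candidates.

PROOF: During Steps 2–4, consider the partial sums of the sequence formed by the lead triple followed by $Q$. Call the load and cost of such a partial sum a *point*. Attach to each point the union of $F^\circ$ and the cluster of the partial sum.

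Suppose $(C',\mu',\kappa')$ is folded with target $k$. Points with $i<k$ are unchanged. For $i\ge k$, the set attached to point $i$ gains $C'$, and its cost falls by

$$(\mu'u_k-\kappa')+\mu'(u_i-u_k)=\mu'u_i-\kappa'.$$

These are exactly the indices with $u_i>\kappa'/\mu'$. Hence after Step 2 the points are $(u_k,\gamma_k)$, and the attached sets are the $Y_k$.

Each operation in Steps 3 and 4 deletes one point and leaves the other points and their sets unchanged. Fix $z\ge0$, and let the value of a point $(u,\gamma)$ be $zu-\gamma$. We claim that no deletion changes the maximum $E(z)$ of zero and the values of the points.

Pooling candidates with prices $\theta>\theta'$ deletes the point between them. If $z\le\theta$, that point is no better than its predecessor. If $z>\theta$, it is no better than its successor.

Grafting $(C,\mu,\kappa)$ deletes the first point, $(\mu_0,\kappa_0)$. If $z\mu\ge\kappa$, that point is no better than its successor. Otherwise $\kappa>0$, so the test in Step 4 gives $\kappa\mu_0\le\kappa_0\mu$. Then $z\mu_0\le\kappa\mu_0/\mu\le\kappa_0$, and the value of the point is at most zero. This proves the claim.

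In terms of the quantities at the end of Step 4, it follows that

$$E(z)\le(\mu_0z-\kappa_0)^++\sum_Q(\mu z-\kappa)^+. \tag{5.2}$$

At that time $Q$ is sorted. Its first candidate, if there is one, has $\kappa>0$ and $\kappa\mu_0>\kappa_0\mu$. There are three cases in Step 5.

*Case 1: $\kappa_0>0$ and $\mu_0>0$.* The lead triple has a positive price that is lower than every price in $Q$, so (a) holds. Proposition 5.1(i) and (5.2) give (b). The sets in (c) are $F^\circ$ and the surviving $Y_k$, so Proposition 5.1(ii) gives (c).

*Case 2: $\kappa_0>0$ and $\mu_0=0$.* Then $Q$ is empty, and (5.2) gives $E(z)=0$. Hence $\psi^\circ$, $F^\circ$ and the empty list form a summary.

*Case 3: $\kappa_0\le0$.* The first term in (5.2) equals $-\kappa_0+\mu_0z$. Step 5 adds $-\kappa_0$ to $\psi$ and, if $\mu_0>0$, represents $\mu_0z$ by a candidate of price zero. This gives (a) and (b). Every set in (c), including the new $F$, is a surviving $Y_k$. The load required of it is at most $u_k$, and the value required is $\psi^\circ-\gamma_k$. So (c) holds.

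The sets stay disjoint because no node is ever copied. The output list has at most one more entry than the like sons' lists together. The remaining statements follow by induction from the leaves. □

### 5.3 Validity of Algorithm 4.3

LEMMA 5.3: Shrinking a model of $(Y,Y')$ takes time linear in its size, and yields a model of $(Y,Y')$ with at most $2|Y'\setminus Y|$ nodes. It does not increase the largest sum of $h$, or of $d$, over a component.

PROOF: Consider the removal of one fixed node $v$. The result is a forest. Its routes are the old routes that neither begin nor end at $v$, with $v$ omitted where it occurs.

An old route $[v,\ell]$ with second node $n$ has the same free nodes as $[n,\ell]$, and its weight $h_vd_\ell$ has been added to the weight of $[n,\ell]$. Old routes ending at $v$ are transferred in the same way. No route has both of its factors increased. Such a route would run from a node entered from $v$ to a node that enters $v$, and would close a circuit. The only weight lost is that of $[v,v]$, which is a constant in (4.1). So the result is a model.

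If $h_v$ or $d_v$ is added to two neighbors, then deleting $v$ separates them. This proves the statement about sums.

Degrees never increase, so a list of the removable nodes can be maintained in linear total time. At the end every fixed node has degree at least three. A forest has at most as many such nodes as it has leaves, and the leaves are free. □

THEOREM 5.4: Algorithm 4.3 is correct.

PROOF: Consider a task $(i,k,H)$. Assume inductively that $X^i\subseteq X^k$, that each of these sets is either a maximizer for its index or one of the end sets $X^0,X^L$, and that $H$ is a model of the pair.

Let $i<j<k$, and let $X$ maximize $\Phi-c^j$. By Lemma 2.4, $(X\cup X^i)\cap X^k$ is also a maximizer. So it suffices to maximize over the sets between $X^i$ and $X^k$. This justifies Step 1.

In Step 3, every optimal selection in $H$ contains all fixed nodes, because $\Phi_H$ is non-decreasing and their costs are negative. By (4.1), $X^i\cup W$ maximizes $\Phi-c^j$.

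Equation (4.1) also shows that $H'$ is a model of $(X^i,X^j)$, that $H''$ is a model of $(X^j,X^k)$, and that Step 2 reports the correct number. Lemma 5.3 completes the induction. □

## 6. IMPLEMENTATION AND RUNNING TIME

### 6.1 Data Structures and Operations

Clusters and final sets are linked lists, so a union takes constant time.

A list of candidates is stored, in order, at the leaves of a 2–3 tree (Aho, Hopcroft and Ullman, 1974). We speak of the *vertices* of this tree to distinguish them from the nodes of $G$. Each vertex holds a *discount*. The true cost of a leaf is its stored cost, less its load times the sum of the discounts on its path to the root. Each vertex also holds the total load of the leaves below it, and the load and cost of the last such leaf, with the discounts up to that vertex applied.

A discount can be passed to the children of a vertex in constant time. The other fields can be recomputed from the children in constant time. If discounts are passed down before any restructuring, each of the following takes $O(\log N)$ time:

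- reading, changing, inserting or deleting an entry, or finding its neighbors;
- finding the first entry at which the cumulative load exceeds a given number, together with that cumulative load;
- lowering the prices of all entries after a given position by the same amount.

An entire list can be read out in time linear in its length.

LEMMA 6.1: Two sorted lists of lengths $1\le m\le m'$ can be merged, preserving the order within each, in $O\big(\log\binom{m+m'}{m}\big)$ time.

PROOF: This is the bound of Brown and Tarjan (1979). We check that it holds with our additional fields.

Read out the shorter list. Each of its entries belongs just before the first entry of the longer list that has a higher price, or at the end if there is none. Find these positions in one left-to-right traversal of the longer tree, passing discounts down on the way. Enter a vertex only if the next unplaced entry belongs below it. The last-leaf field decides this in constant time.

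The traversal visits the union of $m$ paths from the root. There are at most $m'/2^i$ vertices at height $i$. Hence the number of vertices visited is

$$v\le\sum_{i\ge0}\min\{m,m'/2^i\}=O\big(m(1+\log_2(m'/m))\big).$$

Attach the new leaves. Working upward, split each vertex with more than three children into vertices with two or three, adding new roots as needed and recomputing the fields. A vertex that receives $e$ new children produces at most $(e+1)/2$ new vertices. The total work is therefore $O(m+v)$.

Finally, $\binom{m+m'}{m}\ge(1+m'/m)^m$, which gives the stated bound. □

THEOREM 6.2: For arbitrary real costs $c$, Algorithm 4.2 solves $S_G$ in $O(N\log N)$ time and $O(N)$ space.

PROOF: At node $n$, merge the lists of the like sons one at a time. The list of son $j$ has at most $|S(j)|$ entries, and $\binom{m+m'}{m}$ increases in both arguments. Apart from constant time per son, Lemma 6.1 bounds the merging time at $n$ by a constant times

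$$\log_2\frac{|S(n)|!}{\prod_{j\in s(n)}|S(j)|!}.$$

Summed over $n$, these terms telescope to $\log_2N!=O(N\log N)$.

Each node creates at most two candidates, one in Step 1 and one in Step 5. Each fold, discard, pooling or graft reduces the number of candidates by one. So there are at most $2N$ of these operations in the whole run. Each takes $O(\log N)$ time, because the last assignment in Step 2 lowers all prices after the target by $\mu'$. Reading out the lists of the unlike sons is charged to the folds and discards.

It remains to find the pairs to pool without scanning $Q$. A fold does not change the price difference of two adjacent entries unless one of them is its target. Put the targets that lie in $Q$ on a stack. Repeatedly pop an entry and, if it is still in $Q$, compare it with its neighbors. If a pair is out of order, pool it and push the sum. Every adjacent pair that is out of order always has a member on the stack, so $Q$ is sorted when the stack is empty. There is at most one push for each fold or pooling.

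Each node of $G$ lies in at most one current cluster or final set, and there are $O(N)$ candidates. This gives the space bound. □

### 6.2 Overall Running Time: Convex Objectives

THEOREM 6.3: Under Assumptions 2.0 and 2.1, Algorithm 4.3 runs in $O(N\log N\log L)$ time and $O(N)$ space. Within these bounds one can solve $R_G$ with each $T_n$ restricted to $\{t_1,\dots,t_L\}$, and compute the optimal cost.

PROOF: Process the tasks generation by generation. There are $O(\log L)$ generations. Within one generation the sets of free nodes are disjoint, so by Lemma 5.3 the models have at most $2N$ nodes in all. Step 3 therefore takes $O(N\log N)$ time per generation, by Theorem 6.2. Step 4 takes linear time. So does Step 2, since Lemma 3.3 with $c=0$ evaluates $\Phi_H$ in one pass.

Now use the costs (3.1), and set $T_n=t_j$ for $n\in X^j\setminus X^{j-1}$. This vector is optimal by Theorems 3.1 and 5.4. Its cost is

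$$\sum_nf_n(T_n)+\sum_jt_j\big(\Phi(X^j)-\Phi(X^{j-1})\big).\qquad\square$$

### 6.3 Overall Running Time: Production Planning

THEOREM 6.4: Under Assumptions 2.0–2.2, each of the following can be found in $O(N\log N\log\log\rho)$ time and $O(N)$ space:

(i) an optimal power-of-two policy for a given base period $B$;

(ii) a power-of-two policy of cost less than $1.0203\,Z(T^*)$. Such a policy is 98%-effective.

PROOF: (i) Let $T^B_n$ be the number of the form $B2^k$ that satisfies $T^B_n/\sqrt2<T^*_n\le\sqrt2\,T^B_n$. For $t$ of this form, $\{n:T^B_n\le t\}=X(\sqrt2\,t)$. By Proposition 3.2, this set maximizes $\Phi-K/(t\cdot2t)$. By Theorem 3.1, $T^B$ is optimal over every finite range of consecutive values $B2^k$ that contains its entries. It is therefore an optimal power-of-two policy with base $B$.

Proposition 3.2 also gives

$$\frac{K_{\min}}{\Phi(N(G))}\le(T^*_n)^2\le\frac{K(N(G))}{h_{\min}d_{\min}}.$$

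So the entries of $T^B$ lie in a range of $L=O(\log\rho)$ consecutive values, which can be identified in $O(N)$ time. Theorem 6.3, applied to this range, returns a policy of cost $Z(T^B)$ and computes that cost.

(ii) Apply (i) to the sixteen base periods $2^{i/16}$, $i=0,\dots,15$, and keep the cheapest policy. The analysis is a discrete form of Roundy's (1985, 1986) averaging argument.

For an optimal cluster $C$ with value $t$, the number $g(C)$ is the total weight of the routes on which the largest entry of $T^*$ is $t$. Since $K(C)/t=g(C)t$, the cluster contributes $2g(C)t$ to $Z(T^*)$. Rounding is monotone. So if $t$ is rounded to $te^x$, the cluster contributes $2g(C)t\cosh x$ to $Z(T^B)$.

Put $a=(\ln2)/2$ and $\delta=a/8$. Over the sixteen base periods, $x$ takes the values $x_0,x_0+\delta,\dots,x_0+15\delta$ for some $x_0\in[-a,-a+\delta]$. The average of $\cosh x$ is convex in $x_0$. At both ends of this interval it equals

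$$\frac{\sinh(a)\coth(\delta/2)}{16}=\frac{\coth((\ln2)/32)}{32\sqrt2}<1.0203.$$

Hence the average of the sixteen costs is less than $1.0203\,Z(T^*)$. Since $1.0203<1/0.98$, Proposition 2.3 completes the proof. □

THEOREM 6.5: Under Assumptions 2.0–2.2, suppose that all $K_n$, $h_n$ and $d_n$ are integers no larger than $M$. Then the optimal clusters of $RP_G$ and the rational numbers $(T_n^*)^2$ can be computed exactly with $O(N\log N\log(NM))$ operations on integers of $O(\log(NM))$ bits.

PROOF: Put $D=N^2M^2$. By Proposition 3.2, each $(T^*_n)^2$ is a fraction with numerator at most $NM$ and denominator at most $D$. Distinct values therefore differ by at least $1/D^2$.

Let $P$ be the least power of two that exceeds $2D^2$. Put $\tau_j=(2j-1)/P$ for $j=1,\dots,L-1$, where $\tau_{L-1}$ is the first of these numbers to exceed $NM$. Then $\log L=O(\log(NM))$. No $\tau_j$ equals any $(T^*_n)^2$, because its denominator in lowest terms exceeds $D$. All the values $(T^*_n)^2$ lie between $\tau_1$ and $\tau_{L-1}$, and at most one distinct value lies between consecutive $\tau_j$.

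Run Algorithm 4.3 with $c^j=K/\tau_j$. The uniqueness in Proposition 3.2 gives $X^j=X(\sqrt{\tau_j})$. So each reported difference is an optimal cluster $C$, and the number reported with it is $g(C)$. The squared value of $C$ is $K(C)/g(C)$.

To bound the lengths of the numbers, scale the selection problem at level $j$: multiply $h$ by $2j-1$ and give the free nodes the costs $PK_n$. By Lemma 5.3, the sums of $h$, $d$ and $|c|$ over a component are then bounded by a number $\Lambda$ that is polynomial in $NM$. Prices are compared by cross-multiplication, so Algorithm 4.1 needs no division.

Loads are at most $\Lambda$. A fold raises the sum of the absolute costs of all triples by at most $\mu'u_q\le\Lambda^2$, and it raises the sum of the discounts on any path by at most $\Lambda$. Pooling and grafting raise neither. There are at most $2N$ folds, so all numbers are bounded by a polynomial in $NM$. □

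### 6.4 A Lower Bound

We use the following theorem of Ben-Or (1983). An algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $r$ connected components has depth at least $\alpha_1\log_2 r-\alpha_2m$, where $\alpha_1$ and $\alpha_2$ are positive absolute constants.

THEOREM 6.6: An algebraic computation tree needs $\Omega(N\log N)$ operations in the worst case to solve $S_G$, to solve $RP_G$, or to find an optimal power-of-two policy with base period 1. This holds even when $G$ is a star, $h_n,d_n\in\{0,1\}$, and the costs $c_n$ or $K_n$ lie in $[1,N]$.

PROOF: Let $v_i=i-\frac12$, and let $\Pi\subset\mathbb R^m$ consist of the $m!$ permutations of $(v_1,\dots,v_m)$. Deciding whether $x\in\Pi$ takes $\Omega(m\log m)$ operations. In $O(m)$ operations we can reject $x$ unless

$$v_1\le x_i\le v_m\ \text{ for all }i,\qquad\sum_ix_i=\sum_iv_i,\qquad\sum_ix_i^2=\sum_iv_i^2.$$

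Assume that these conditions hold. Let $x_{(1)}\le\dots\le x_{(m)}$ be the sorted entries, and let $\Delta_p=x_{(1)}+\dots+x_{(p)}-p^2/2$. Since $\Delta_m=0$, summation by parts gives

$$0=\sum_i\big(x_{(i)}^2-v_i^2\big)=-\sum_{p<m}\Delta_p\big(x_{(p+1)}-x_{(p)}+1\big).$$

So if every $\Delta_p$ is non-negative, they all vanish. Hence $x\in\Pi$ if and only if $\Delta_p\ge0$ for all $p$.

Build a star with $N=2m+1$ nodes as follows.

- The center has $h=d=c=1$.
- Supplier $i$, for $i=1,\dots,m$, has an arc to the center, and has $h=1$, $d=0$ and $c=x_i+1$.
- Customer $\ell$, for $\ell=1,\dots,m$, has an arc from the center, and has $h=0$, $d=1$ and $c=v_\ell+1$.

A set that omits the center has $\Psi\le0$. A set consisting of the center, a set $I$ of $p$ suppliers and a set $J$ of customers has $\Phi=(p+1)(|J|+1)$, and hence

$$\Psi=\sum_{\ell\in J}(p-v_\ell)-\sum_{i\in I}x_i.$$

For given $p$, the first sum is largest when $J=\{1,\dots,p\}$, and it then equals $p^2/2$. So the best value for given $p$ is $-\Delta_p$. Therefore $x\in\Pi$ if and only if the maximum of $\Psi$ is zero. Given a maximizer, this can be tested in $O(m)$ operations, which proves the bound for $S_G$.

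If $K=c$, then $X(1)$ is such a maximizer, by Proposition 3.2. If $K=2c$ and $T$ is an optimal power-of-two policy with base period 1, then $\{n:T_n\le1\}$ is such a maximizer, by Theorem 3.1 applied to the consecutive values 1 and 2. □

## 7. CONCLUSIONS

Nearly linear running time on arbitrarily directed trees does not depend on the nesting constraints. Although the non-nested holding cost can have order $N^2$ terms, each level set of the solution can be found in $O(N\log N)$ time, which is optimal for algebraic computation trees. Under Assumptions 2.0–2.2, a policy that is 98%-effective among all policies can therefore be computed in $O(N\log N\log\log\rho)$ time on any tree that mixes assembly and distribution.

Two gaps remain. For optimal power-of-two policies, our upper and lower bounds differ by the factor $\log\log\rho$. For the exact relaxation, our bound depends on the length of the data, whereas the Tree Algorithm for the nested problem is strongly polynomial. We do not know whether $RP_G$ has a strongly polynomial algorithm that runs in nearly linear time.

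## REFERENCES

[1] Aho, A.V., J.E. Hopcroft and J.D. Ullman, *The Design and Analysis of Computer Algorithms*, Addison-Wesley, 1974.

[2] Ayer, M., H.D. Brunk, G.M. Ewing, W.T. Reid and E. Silverman, "An Empirical Distribution Function for Sampling with Incomplete Information," *Annals of Mathematical Statistics*, Vol. 26 (1955), pp. 641–647.

[3] Ben-Or, M., "Lower Bounds for Algebraic Computation Trees," *Proceedings of the 15th ACM Symposium on Theory of Computing* (1983), pp. 80–86.

[4] Brown, M.R. and R.E. Tarjan, "A Fast Merging Algorithm," *Journal of the ACM*, Vol. 26 (1979), pp. 211–226.

[5] Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

[6] Federgruen, A., M. Queyranne and Y.-S. Zheng, "Simple Power-of-Two Policies Are Close to Optimal in a General Class of Production/Distribution Networks with General Joint Setup Costs," *Mathematics of Operations Research*, Vol. 17 (1992), pp. 951–963.

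[7] Federgruen, A. and Y.-S. Zheng, "Optimal Power-of-Two Replenishment Strategies in Capacitated General Production/Distribution Networks," *Management Science*, Vol. 39 (1993), pp. 710–727.

[8] Federgruen, A. and Y.-S. Zheng, "Efficient Algorithms for Finding Optimal Power-of-Two Policies for Production/Distribution Systems with General Joint Setup Costs," *Operations Research*, Vol. 43 (1995), pp. 458–470.

[9] Hochbaum, D.S., "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems," *Journal of the ACM*, Vol. 48 (2001), pp. 686–701.

[10] Jackson, P.L. and R.O. Roundy, "Minimizing Separable Convex Objectives on Arbitrarily Directed Trees of Variable Upper Bound Constraints," Technical Report No. 767, School of Operations Research and Industrial Engineering, Cornell University, revised October 1989.

[11] Kolmogorov, V., T. Pock and M. Rolínek, "Total Variation on a Tree," *SIAM Journal on Imaging Sciences*, Vol. 9 (2016), pp. 605–636.

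[12] Roundy, R.O., "98%-Effective Integer-Ratio Lot-Sizing for One-Warehouse Multi-Retailer Systems," *Management Science*, Vol. 31 (1985), pp. 1416–1430.

[13] Roundy, R.O., "A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System," *Mathematics of Operations Research*, Vol. 11 (1986), pp. 699–727.

[14] Shah, R. and M. Farach-Colton, "Undiscretized Dynamic Programming: Faster Algorithms for Facility Location and Related Problems on Trees," *Proceedings of the 13th ACM–SIAM Symposium on Discrete Algorithms* (2002).

[15] Topkis, D.M., "Minimizing a Submodular Function on a Lattice," *Operations Research*, Vol. 26 (1978), pp. 305–321.

## APPENDIX A

The arguments below follow the usual level set method. They are included to make the paper self-contained.

PROOF OF THEOREM 3.1: Let $X^j=\{n:T_n\le t_j\}$. For each node $n$ and each route $r$,

$$f_n(T_n)=f_n(t_L)+\sum_{j<L:\ n\in X^j}(t_{j+1}-t_j)\,c^j_n,\qquad\max_{n\in r}T_n=t_L-\sum_{j<L:\ r\subseteq X^j}(t_{j+1}-t_j).$$

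Hence

$$Z(T)=Z(t_L,\dots,t_L)-\sum_{j<L}(t_{j+1}-t_j)\big(\Phi(X^j)-c^j(X^j)\big). \tag{A.1}$$

By Lemma 2.4, each function $\Phi-c^j$ has a largest maximizer, and these maximizers increase with $j$. They are therefore the level sets of an admissible vector, which maximizes all terms of the sum in (A.1) at once. The coefficients $t_{j+1}-t_j$ are positive, so a vector is optimal exactly when it does the same. □

PROOF OF PROPOSITION 3.2: Fix $t>0$, and take $\epsilon>0$ so small that no entry of $T^*$ lies in $(t,t+\epsilon)$. Let the admissible values be $t$, $t+\epsilon$ and the entries of $T^*$. The vector $T^*$ is optimal over these values. By Theorem 3.1, $X(t)$ maximizes $\Phi-K/(t(t+\epsilon))$. Letting $\epsilon$ tend to zero proves the first statement.

Suppose that $t$ is not an entry of $T^*$. Then $X(t)$ maximizes $\Phi-\lambda K$ for all $\lambda$ near $1/t^2$. If $X$ is any maximizer at $\lambda=1/t^2$, the affine function

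$$\lambda\mapsto(\Phi-\lambda K)(X(t))-(\Phi-\lambda K)(X)$$

is non-negative near $1/t^2$ and vanishes there. So $K(X)=K(X(t))$. By Lemma 2.4, the same conclusion applies to $X\cup X(t)$ and $X\cap X(t)$. Since $K>0$, these two sets coincide, and $X=X(t)$.

Finally, let $C$ be an optimal cluster with value $t$. For $t'$ slightly less than $t$ we have $X(t')=X(t)\setminus C$. Letting $t'$ increase to $t$ shows that this set also maximizes $\Phi-K/t^2$. Equating its value with that of $X(t)$ gives $g(C)=K(C)/t^2$. □
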